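# Markov Random Fields and Discrimination with Optimal Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Azencott studied the likelihood ratio separator between two fitted autologistic (Ising) distributions, and obtained an asymptotic, additive control of its performance. We determine how many observations are needed for a stronger guarantee: an error at most $1+\gamma$ times the Bayes error, even when the latter is exponentially small. The models have $L$ sites and bounded local fields, and no margin or weak dependence is assumed. For a prescribed set $\mathcal C$ of cliques and confidence $1-\kappa$, the answer has order $(L+|\mathcal C|)\log(1/\kappa)/\gamma^2$. For $m$ cliques in unknown positions and fixed confidence, it has order $[L+m^2\log(1+L^2/m^2)]/\gamma^2$. In the second case, relative accuracy can require almost the square of the sample size that suffices to learn both distributions in total variation.

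*Keywords:* Markov Random Fields; autologistic distribution; discrimination; relative error; minimax sample size.

## 1. Introduction

A mass spectrum can be summarized by the reference peaks it contains, and hence by a binary vector of length $L$. To discriminate between two groups of such vectors, Kong and Azencott (2014) fit an autologistic distribution to each group by the Maximum Pseudo-Likelihood Estimator (MPLE) of Besag (1975), and use the fitted log-likelihood ratio as a separator. Their main theoretical result (their Proposition 5) concerns two fixed distributions. It states that, for large samples, the two success probabilities of this separator are with high probability close to those of the optimal one. A normal approximation leads them to suggest a sample size of order at least $L^4/q^2$, where $q$ is a margin depending on the unknown distributions.

Additive guarantees are now well understood. Devroye, Mehrabian and Reddad (2020) showed that, from $N$ observations, an autologistic distribution with $m$ known cliques can be learned in total variation at the optimal rate $\sqrt{(L+m)/N}$. Unknown cliques cost at most a further factor $\sqrt{\log L}$. Daskalakis, Kandiros and Yao (2025) obtained total variation bounds for the MPLE. Such bounds control the difference between the error of a plug-in separator and the Bayes error. But when many sites carry information, the Bayes error is typically exponentially small, and this difference may exceed it by an exponential factor.

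The ratio of the two errors is then the natural criterion. It was used by Shao, Wang, Deng and Wang (2011) for Gaussian linear discrimination. For autologistic models of arbitrary bounded width, the bounds on this ratio that we know of follow from parameter recovery. Up to logarithms, the results of Klivans and Meka (2017) give a ratio $1+\gamma$ from $L^8/\gamma^4$ observations. The Frobenius norm bound of Dagan, Daskalakis, Dikkala and Kandiros (2021) gives $L^4/\gamma^2$ for models without external field.

In this paper we find the exact order of the sample size, for every prescribed set of cliques and for every number of unknown cliques. In the unconstrained model of Kong and Azencott it is $L^2\log(1/\kappa)/\gamma^2$. The upper bound is Proposition 4 and the lower bound is Proposition 5. The key step is to estimate the log-probability of each fixed configuration, however unlikely it is.

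Our estimator builds on the interaction screening loss of Vuffray, Misra, Lokhov and Chertkov (2016). The expression $m^2\log(1+L^2/m^2)$ is the one found by Collier, Comminges and Tsybakov (2017) for linear functionals of a sparse Gaussian mean. Our treatment of unknown cliques adapts their choice of threshold and their mixture lower bound.

## 2. Autologistic Distributions and Optimal Discrimination

### 2.1 Classes of models

Let $L\ge2$, and code binary vectors as elements of $\mathcal B=\{-1,1\}^L$. An autologistic distribution has the form
$$\pi(x)=\frac{e^{\mathcal H(x)}}{Z},\qquad \mathcal H(x)=\sum_s\theta_sx_s+\sum_{s<t}\theta_{st}x_sx_t .$$
Put $\theta_{ts}=\theta_{st}$. The *cliques* of $\pi$ are the pairs $\{s,t\}$ with $\theta_{st}\ne0$, and its *local fields* are $a_s(x)=\theta_s+\sum_{t\ne s}\theta_{st}x_t$.

Fix any $\lambda>0$. All models have *width* at most $\lambda$, meaning that $|\theta_s|+\sum_{t\neq s}|\theta_{st}|\le\lambda$ for all $s$. This allows low temperatures and long range dependence. The letters $c,C$ denote positive constants depending only on $\lambda$, which may change from line to line.

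We consider two classes, each with a complexity $K$.

* **Prescribed cliques.** All cliques belong to a given set $\mathcal C$ of pairs. Here $K=L+|\mathcal C|$.
* **Unknown cliques.** There are at most $m\ge1$ cliques. Here $K=L+m^2\Lambda$, with $\Lambda=\log(1+L^2/m^2)$.

### 2.2 Decision rules

Let $\pi^+,\pi^-$ belong to one of these classes; their cliques may differ. A rule $g:\mathcal B\to\mathbb R$ labels $x$ by $+$ if $g(x)>0$, and by $-$ otherwise. Its success probabilities and total error are
$$p^+(g)=\pi^+(g>0),\qquad p^-(g)=\pi^-(g\le0),\qquad R(g)=2-p^+(g)-p^-(g).$$
The optimal separator is $f=\log(\pi^+/\pi^-)$, and its error is $R^*=\sum_x\min(\pi^+(x),\pi^-(x))$. If $\mathcal D(g)$ is the set on which $g$ and $f$ give different labels, then
$$R(g)-R^*=\sum_{x\in\mathcal D(g)}|\pi^+(x)-\pi^-(x)|.\tag{1}$$

Some bound on the width is necessary to control $R(g)/R^*$. For $L=2$, let $\pi^\pm$ concentrate on $\pm(1,1)$. Give $(1,-1)$ mass $\epsilon$ under one of them, and let the five remaining masses be $\epsilon^2$. Then $R^*=4\epsilon^2$, a wrong label at $(1,-1)$ costs $\epsilon$, and finding the right label takes order $1/\epsilon$ observations.

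## 3. Fitting Autologistic Distributions: One-Pass Reweighted Pseudo-Likelihood

In this section the data are independent observations from a single model $\pi$. The symbol $E_\pi$ integrates over the argument $x$, with the data held fixed. The symbols $P$, $E$ and $\|\cdot\|_{L^p}$ refer to the data, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Local scores

Put $\xi_s(x)=x_se^{-x_sa_s(x)}$. Given the other coordinates, $x_s=y$ has probability $e^{ya_s}/(2\cosh a_s)$, so $\xi_s$ is conditionally centered. These scores are nearly orthogonal, however strongly the sites are correlated.

**Proposition 1.** *(i) If each $b_s$ is an affine function not depending on $x_s$, then $E_\pi(\sum_sb_s\xi_s)^2\le C\sum_sE_\pi b_s^2$.*

*(ii) There is $c_0=c_0(\lambda)\in(0,1]$ such that, for every set $J$ of sites and every $\hat\mu\in[-1,1]^L$ with $\|\hat\mu-E_\pi x\|\le1$, the vector*
$$z(x)=\big(1,(x_t-\hat\mu_t)_{t\in J}\big)\tag{2}$$
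*satisfies $E_\pi zz^\top\succeq c_0I$.*

**Proof:** See Appendix A. Variance lower bounds of the kind used in (ii) also appear in Dagan et al. (2021).

### 3.2 Computation of the estimator at one site

Fix a confidence parameter $\ell\ge1$. At site $s$ we are given affine functions $o_s:\mathcal B\to\mathbb R$ and $z_s:\mathcal B\to[-2,2]^{d_s}$, with $d_s\le L$, which do not depend on $x_s$. We assume that
$$a_s=o_s+\langle\beta_s,z_s\rangle+r_s,\qquad \|\beta_s\|\le2\lambda,\qquad |r_s|\le\epsilon_s,\qquad E_\pi z_sz_s^\top\succeq c_0I.\tag{3}$$
Let $[w]$ be the point of $[-\lambda-1,\lambda+1]$ closest to $w$, and put
$$\psi_0(y,w)=ye^{-y[w]},\qquad \chi(w)=w-[w],\qquad \psi(y,w)=\psi_0(y,w)-\chi(w).$$
For $|w|\le\lambda+1$ this is the interaction screening score, which equals the pseudo-likelihood score $y-\tanh w$ multiplied by $\cosh w$.

Given observations $X^1,\dots,X^n$, start from $\hat\beta_s^0=0$ and compute
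$$\hat\beta_s^j=\hat\beta_s^{j-1}+\eta_{s,j}\,z_s(X^j)\,\psi\big(X_s^j,\hat a_s^{j-1}(X^j)\big),\qquad \hat a_s^j=o_s+\langle\hat\beta_s^j,z_s\rangle.\tag{4}$$
The steps are $\eta_{s,j}=A_1/T_{s,j}$, where $T_{s,j}=j+A_2\ell d_s$ and $A_1=8\cosh(\lambda)/c_0$. Here and below, $A_2,A_3,A_4$ are large constants depending only on $\lambda$. The output is $\hat\beta_s=\hat\beta_s^n$.

Near $w=a_s$, the conditional mean of the score is an odd function of $w-a_s$. The nonlinear part of the estimation error is therefore of third order. Put
$$\omega_s=(\ell d_s/n)^{3/2}+\epsilon_s .$$

**Proposition 2.** *Assume (3), and omit the index $s$. There is a decomposition $\hat\beta^j-\beta=M_j+B_j$ such that, for all unit vectors $v$ and all $y>0$,*
$$P(|\langle v,M_j\rangle|>y)\le2\exp\big(-cT_j\min(y^2,y/\sqrt d)\big),\tag{5}$$
*and such that $B^*=\max_{0\le j\le n}(T_j/T_n)^2\|B_j\|$ satisfies*
$$\|B^*\|_{L^{2\ell}}\le C\omega.\tag{6}$$

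**Proof:** See Appendix B.

### 3.3 Clique selection and model fitting

From $N$ observations, form three blocks of size $n=\lfloor N/3\rfloor$, and put
$$\rho=\sqrt{K\ell/n},\qquad u=\ell/\rho .$$
Let $\hat\mu$ be the mean of the first block. For unknown cliques, let $\tau=A_3\rho/m$. The coordinates of (2) are indexed by $\{0\}\cup J$.

**Case 1: prescribed cliques.** Number the sites by nondecreasing degree in $\mathcal C$. Take $o_s=0$, and take $z_s$ as in (2), with $J$ the set of neighbors of $s$. Run (4) on the third block and put
$$\hat{\mathcal H}(x)=\sum_s\hat\beta_s(0)(x_s-\hat\mu_s)+\sum_{s<t,\ \{s,t\}\in\mathcal C}\hat\beta_s(t)(x_s-\hat\mu_s)(x_t-\hat\mu_t).\tag{7}$$
For $m\ge L$ unknown cliques, use this procedure with $\mathcal C$ equal to the set of all pairs.

**Case 2: $L^{5/6}\le m<L$.** Take $o_s=0$, and take $z_s$ as in (2), with $J=\{t:t\ne s\}$. Run (4) on the second block to obtain $\tilde\beta_s$, and separately on the third block to obtain $\hat\beta_s$. Define $\hat{\mathcal H}$ by (7), replacing $\mathcal C$ by
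$$\hat{\mathcal C}=\{\{s,t\}:s<t,\ |\tilde\beta_s(t)|>2\tau\}.$$

**Case 3: $m<L^{5/6}$.** With $z_s$ as in Case 2, use the second block to compute
$$\tilde\beta_s\in\operatorname*{argmin}_{\|\beta\|_1\le2\lambda}\ \frac1n\sum_je^{-X_s^j\langle\beta,z_s(X^j)\rangle}+2\tau\|\beta\|_1 .$$
For each $s$, put $\tilde\theta_{st}=\tilde\beta_s(t)$ if $\sum_{t'\notin\{0,s\}}|\tilde\beta_s(t')|>A_4\tau$, and $\tilde\theta_{st}=0$ otherwise. Then run (4) on the third block, now with $z_s=1$ and $o_s=\sum_{t\ne s}\tilde\theta_{st}x_t$. Put $\hat{\mathcal H}(x)=\sum_s\hat\beta_sx_s+\sum_{s<t}\tilde\theta_{st}x_sx_t$.

In all cases, the fitted model is $\hat\pi=e^{\hat{\mathcal H}}/\hat Z$.

**Proposition 3.** *If $\rho\le c$, there is an event $\Omega$ with $P(\Omega)\ge1-6e^{-\ell}$ such that*
$$E\Big[1_\Omega\exp\Big(u\Big|\log\frac{\hat\pi(x)}{\pi(x)}\Big|\Big)\Big]\le e^{C\ell}\qquad\text{for every }x\in\mathcal B.$$

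**Proof:** See Appendix C.

## 4. Relative Control of Discrimination Errors

Fit $\hat\pi^+$ and $\hat\pi^-$ to two independent samples of size $N$, and let $\hat f=\log(\hat\pi^+/\hat\pi^-)$. Like the separator of Kong and Azencott, $\hat f$ is a constant plus a sum of scores attached to sites and cliques. The following is our main result.

**Proposition 4.** *Let $\pi^+,\pi^-$ belong to either class of Section 2.1, and let $\gamma,\kappa\in(0,1)$.*

*(a) Take $\ell=\log(13/\kappa)$. If $N\ge CK\ell/\gamma^2$, then*
$$P\big(R(\hat f)\le(1+\gamma)R^*\big)\ge1-\kappa .$$

*(b) Let $0<q\le1$ and take $\ell=\log(13/(\gamma\kappa))$. If $N\ge CK\ell/q^2$, then with probability at least $1-\kappa$, for both signs,*
$$|p^\pm(\hat f)-p^\pm(f)|\le\pi^\pm(\mathcal D(\hat f))\le\pi^\pm(|f|<q)+\gamma R^* .$$

**Proof:** See Appendix D.

Part (b) can be compared directly with the result of Kong and Azencott, whose margin satisfies $\pi^\pm(0<|f|<q)\le\gamma$. When $f$ does not vanish and $q\le1$, part (b) gives their conclusion, with $2\gamma$ in place of $\gamma$, from order $L^2\log(13/(\gamma\kappa))/q^2$ observations. This replaces their approximate estimate of order $L^4/q^2$.

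The zeros of $f$ cannot be ignored in that conclusion. For $L=2$ and $\pi^\pm\propto e^{\pm(x_1+x_2)}$, their convention counts the tie $(1,-1)$ as an error for both classes. The MPLE separator assigns it to one class with probability tending to one, so one success probability changes by a fixed amount. Part (a) needs no condition on ties or margins.

## 5. Sample Sizes Required by Any Discrimination Procedure

A *procedure* is any map, possibly randomized, from two samples of size $N$ to a rule $\hat g$. Call it *$(\gamma,\kappa)$-accurate* on a class if $P(R(\hat g)\le(1+\gamma)R^*)\ge1-\kappa$ for all pairs in the class.

**Proposition 5.** *Let $0<\gamma\le c$ and $0<\kappa\le1/8$.*

*(a) For every prescribed set $\mathcal C$, a $(\gamma,\kappa)$-accurate procedure needs $N\ge cK\log(1/\kappa)/\gamma^2$.*

*(b) For $m$ unknown cliques, a $(\gamma,\kappa)$-accurate procedure needs $N\ge cK/\gamma^2$.*

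*Both statements remain true if accuracy is required only for pairs with $R^*\le Ce^{-cL}$.*

*(c) Let $N\ge L\ge C$. For every procedure there are two models, each with pairwise disjoint cliques, such that*
$$P\Big(R(\hat g)\ge cL^{-1/2}e^{cL/\sqrt N}R^*\Big)\ge1/4 .$$

**Proof:** See Appendix E.

For example, when $N$ has order $L^{3/2}$, the models in (c) can be learned with total variation error tending to zero (Devroye et al., 2020, Theorem 1.4). Yet every procedure can miss the Bayes error by a factor $\exp(cL^{1/4})$.

## 6. Conclusion

At fixed confidence, discrimination within a factor $1+\gamma$ of the Bayes error takes order $K/\gamma^2$ observations. Knowing the cliques matters much more for this criterion than for additive error. With order $L$ cliques, it reduces the sample size from $L^2/\gamma^2$ to $L/\gamma^2$.

Our procedure uses $\lambda$ and $m$ as inputs. As in Kong and Azencott (2014), the constant term of $\hat f$ involves a ratio of partition functions, and we make no claim about the cost of computing it. The other coefficients need only the recursion (4) and, in Case 3, convex programs. We leave open whether the MPLE itself attains these bounds, and the exact dependence on $\kappa$ for unknown cliques.

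## Appendix

We write $E_j$ for expectation given the first $j$ observations of the current block. We often use Markov's inequality in the form $P(|Y|>e\|Y\|_{L^\ell})\le e^{-\ell}$. We also use two classical results.

* (Freedman, 1975.) If martingale differences satisfy $|D_i|\le b$ and $\sum_iE_{i-1}D_i^2\le v$ almost surely, then $P(|\sum_iD_i|>y)\le2\exp(-y^2/(2v+2by))$.
* (Tsybakov, 2009, Chapter 2.) The two error probabilities of a test between $P$ and $Q$ have sum at least $1-\mathrm{TV}(P,Q)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Moreover $\mathrm{TV}(P,Q)\le\frac12\sqrt{\chi^2(P,Q)}$.

## A. Covariances of Local Scores

**Proof of Proposition 1.** Let $w_{st}$ be the coefficient of $x_t$ in $b_s$. Fix $s\ne t$, and put $\bar b_s=b_s-w_{st}x_t$ and $\bar b_t=b_t-w_{ts}x_s$. Given the remaining coordinates, $(x_s,x_t)=(y,y')$ has probability $e^{\alpha y+\alpha'y'+\theta_{st}yy'}/Z_{st}$, where $\alpha=a_s-\theta_{st}x_t$ and $\alpha'=a_t-\theta_{st}x_s$. Jensen's inequality gives $Z_{st}\ge4$. The conditional mean of $b_s\xi_sb_t\xi_t$ is
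$$\frac1{Z_{st}}\sum_{y,y'}yy'e^{-\theta_{st}yy'}(\bar b_s+w_{st}y')(\bar b_t+w_{ts}y)=\frac4{Z_{st}}\big(w_{st}w_{ts}\cosh\theta_{st}-\bar b_s\bar b_t\sinh\theta_{st}\big).$$
Hence
$$|E_\pi b_s\xi_sb_t\xi_t|\le C(w_{st}^2+w_{ts}^2)+C|\theta_{st}|\,E_\pi(b_s^2+b_t^2).$$
Sum over pairs using the width bound, and add the diagonal terms using $|\xi_s|\le e^\lambda$. This gives
$$E_\pi\Big(\sum_sb_s\xi_s\Big)^2\le C\sum_s\Big(E_\pi b_s^2+\sum_tw_{st}^2\Big).\tag{8}$$

For $v\in\mathbb R^L$, (8) gives $E_\pi(\sum_sv_s\xi_s)^2\le C\|v\|^2$. Conditional centering gives
$$\mathrm{Cov}_\pi\Big(\langle v,x\rangle,\sum_sv_s\xi_s\Big)=\sum_sv_s^2\,E_\pi\frac1{\cosh a_s}\ge\frac{\|v\|^2}{\cosh\lambda}.$$
By Cauchy–Schwarz, $\mathrm{Var}_\pi\langle v,x\rangle\ge c\|v\|^2$. In particular $\sum_tw_{st}^2\le CE_\pi b_s^2$, so (8) proves (i).

For (ii), put $y=v_0+\langle v,E_\pi x-\hat\mu\rangle$. Then $E_\pi(v_0+\langle v,x-\hat\mu\rangle)^2\ge c\|v\|^2+y^2$, while $v_0^2\le2y^2+2\|v\|^2$. ∎

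## B. Estimation Error at One Site

**Proof of Proposition 2.** We omit the index $s$, except in $X_s^j$. Comparing a stochastic recursion with a linear one is classical (Polyak and Juditsky, 1992). Here monotonicity of the score bounds their difference without any initial localization.

**The linear part.** Let $H=E_\pi[zz^\top/\cosh a]$ and $c_1=c_0/\cosh\lambda$. Then $c_1I\preceq H\preceq4dI$ and $c_1\eta_j=8/T_j$. For $A_2$ large, $\eta_jH\preceq I$ and $T_{j-1}\ge T_j/2$. Define $M_0=0$ and
$$M_j=(I-\eta_jH)M_{j-1}+\eta_j(\zeta_j-E_{j-1}\zeta_j),\qquad \zeta_j=z(X^j)\,\psi_0\big(X_s^j,\hat a^{j-1}(X^j)\big).$$
Fix $j$ and a vector $v$. Put $v_i=\prod_{i<l\le j}(I-\eta_lH)v$ and $b_i(x)=\eta_i\langle v_i,z(x)\rangle$. These are deterministic, and
$$\langle v,M_j\rangle=\sum_{i=1}^j(Y_i-E_{i-1}Y_i),\qquad Y_i=b_i(X^i)\,\psi_0\big(X_s^i,\hat a^{i-1}(X^i)\big).\tag{9}$$

Since $1-8/T_l\le(T_{l-1}/T_l)^8$, we have $\|v_i\|\le(T_i/T_j)^8\|v\|$. Also $\|v_{i-1}\|^2\le\|v_i\|^2-\eta_iv_i^\top Hv_i$, so that
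$$E_\pi b_i^2\le C\eta_i^2v_i^\top Hv_i\le CT_i^{-1}\|v_i\|\,(\|v_i\|-\|v_{i-1}\|).$$
The last differences are nonnegative and telescope. Therefore
$$\max_{i,x}|b_i(x)|\le\frac{C\sqrt d\,\|v\|}{T_j},\qquad \sum_{i=1}^j\Big(\frac{T_j}{T_i}\Big)^4E_\pi b_i^2\le\frac{C\|v\|^2}{T_j}.\tag{10}$$
As $\psi_0$ is bounded, Freedman's inequality proves (5).

Write $M_j(x)=\langle M_j,z(x)\rangle$. Integrating (5) and using $\ell d\le T_j$ gives, for all $v$, $x$ and $p\ge1$,
$$\|\langle v,M_j\rangle\|_{L^{6\ell}}\le C\|v\|\sqrt{\ell/T_j},\qquad \big\|1\wedge|M_j(x)|\big\|_{L^p}\le C\sqrt{pd/T_j}.\tag{11}$$

**One step of the remainder.** Let $B_j=\hat\beta^j-\beta-M_j$. At step $j$, write $M$ and $B$ for the functions $\langle M_{j-1},z\rangle$ and $\langle B_{j-1},z\rangle$. Then $\hat a^{j-1}=w^0+B$, where $w^0=a+M-r$.

The mean of $\psi_0(x_s,w)$, given the other coordinates, is $-\varphi(w)$, where $\varphi(w)=\sinh([w]-a)/\cosh a$. Subtracting the two recursions gives $B_j=B_{j-1}-\eta_jG$, with
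$$G=E_\pi\big[z\,(\varphi(w^0+B)-M/\cosh a)\big]+\big(z\,\chi(w^0+B)\big)(X^j).$$

Both $\varphi$ and $\chi$ are nondecreasing and $C$-Lipschitz. Their sum has slope at least $c_2=1/\cosh\lambda$. Hence
$$\varphi(w^0+B)=\varphi(w^0)+g_1B,\qquad \chi(w^0+B)=\chi(w^0)+g_2B,$$
for functions $0\le g_1,g_2\le C$ with $g_1+g_2\ge c_2$, determined by the first $j-1$ observations. Moreover,
$$|\varphi(w^0)-M/\cosh a|+|\chi(w^0)|\le C(|M|^3+\epsilon).\tag{12}$$
Indeed, removing $r$ costs at most $C\epsilon$. Then, if $|M|\le1$, no clipping occurs and $|\sinh M-M|\le|M|^3$. If $|M|>1$, each term is at most $C|M|$.

Define
$$Q=E_\pi[g_1B^2]+(g_2B^2)(X^j),\qquad \bar Q=E_\pi B^2+B(X^j)^2,$$
$$F_j=E_\pi M^6+M(X^j)^6+\epsilon^2 .$$
By (12), $\langle B_{j-1},G\rangle\ge Q-C(\bar QF_j)^{1/2}$ and $\|G\|^2\le Cd(\bar Q+F_j)$. These constants do not depend on $A_2$, and $\ell d\eta_j\le A_1/A_2$. Expanding $\|B_{j-1}-\eta_jG\|^2$, we obtain for $A_2$ large
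$$\|B_j\|^2\le(1-\eta_j\alpha_j)\|B_{j-1}\|^2+C\eta_jF_j,\qquad \alpha_j=\frac{2Q-c_2\bar Q/2}{\|B_{j-1}\|^2}.\tag{13}$$
If $B_{j-1}=0$, we set $\alpha_j=c_1$.

We have $E_{j-1}Q\ge c_2E_\pi B^2$, $E_{j-1}\bar Q=2E_\pi B^2$, $Q\le C\bar Q$ and $\bar Q\le8d\|B_{j-1}\|^2$. Consequently, again with constants independent of $A_2$,
$$E_{j-1}\alpha_j\ge c_1,\qquad |\alpha_j|\le Cd,\qquad E_{j-1}|\alpha_j|\le CE_{j-1}\alpha_j .$$
For $A_2$ large, $|2\ell\eta_j\alpha_j|\le1$, and the inequality $e^{-y}\le1-y+y^2$ on $[-1,1]$ gives
$$E_{j-1}(1-\eta_j\alpha_j)^{2\ell}\le1-2\ell\eta_j(1-C\ell d\eta_j)E_{j-1}\alpha_j\le1-\frac{8\ell}{T_j}\le\Big(\frac{T_{j-1}}{T_j}\Big)^{8\ell}.$$

**Iteration.** The positive variables $\Phi_j=(T_j/T_{j-1})^4(1-\eta_j\alpha_j)$ thus satisfy $E_{j-1}\Phi_j^{2\ell}\le1$. Put $\Phi_i^*=\max_{i\le j\le n}\prod_{i<l\le j}\Phi_l$. By the maximal inequality for nonnegative supermartingales, the event $(\Phi_i^*)^\ell>y$ has conditional probability at most $y^{-2}$ given the first $i$ observations. Hence $E_i(\Phi_i^*)^\ell\le2$.

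Iterating (13) yields
$$\max_{j\le n}T_j^4\|B_j\|^2\le T_0^4\|\beta\|^2\Phi_0^*+C\sum_{i=1}^nT_i^3F_i\Phi_i^* .$$
Since $X^i$ is independent of $M_{i-1}$, (11) gives $\|F_i\|_{L^\ell}\le C(\ell d/T_i)^3+\epsilon^2$. Also $F_i$ is determined by the first $i$ observations. The right side therefore has $L^\ell$ norm at most $CT_n(\ell d)^3+CT_n^4\epsilon^2$. Division by $T_n^4$ proves (6). ∎

## C. Estimation of Log-Probabilities

### C.1 Summation over sites

The recursions at different sites use the same observations. The next lemma handles this dependence.

**Lemma.** *Assume (3) at every site, and let the numbers $\bar v_s\ge0$ satisfy*
$$\sum_s\bar v_s^2\le CK,\qquad \Big(\sum_sd_s\Big)\Big(\sum_s\bar v_s^2\Big)\le CK^2,\qquad \sum_s\bar v_s\omega_s\le C\rho.\tag{14}$$
*If $\rho\le c$, there is an event $\Omega_1$ of probability at least $1-e^{-\ell}$ such that, for all deterministic vectors with $\|v_s\|\le\bar v_s$,*
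$$E\Big[1_{\Omega_1}\exp\Big(u\Big|\sum_s\langle v_s,\hat\beta_s-\beta_s\rangle\Big|\Big)\Big]\le e^{C\ell}.$$
*The constants in the conclusion, and $c$, depend on those in (14).*

**Proof.** Take $\Omega_1=\{\sum_s\bar v_s(B_s^*+\epsilon_s)\le C\rho\}$. By (6) and (14), it has the required probability. On $\Omega_1$, the remainders $B_{s,n}$ contribute at most $Cu\rho=C\ell$ to the exponent.

It remains to treat $\mathcal M=\sum_s\langle v_s,M_{s,n}\rangle$. By (9), $\mathcal M=\sum_jD_j$, where
$$D_j=Y_j-E_{j-1}Y_j,\qquad Y_j=\sum_sb_{s,j}(X^j)\,\psi_0\big(X_s^j,\hat a_s^{j-1}(X^j)\big).$$
By (10), (14) and Cauchy–Schwarz, $|D_j|\le CK/n$. Since $uK/n=\rho$, we have $|2uD_j|\le1$ for small $\rho$.

Let $V=\sum_jE_{j-1}Y_j^2$. The function $\psi_0$ is bounded and Lipschitz in $w$, and $\psi_0(x_s,a_s)=\xi_s$. Hence
$$\big|\psi_0(x_s,\hat a_s^{j-1}(x))-\xi_s(x)\big|\le C\big(1\wedge|M_{s,j-1}(x)|+\sqrt{d_s}\,\|B_{s,j-1}\|+\epsilon_s\big).$$
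Apply Minkowski's inequality in the variables $(j,x)$. Use Proposition 1(i) for $\sum_sb_{s,j}\xi_s$, and use $\|B_{s,j-1}\|\le4(T_{s,n}/T_{s,j})^2B_s^*$ for the remainders. With (10), this gives
$$\sqrt V\le C\sqrt{K/n}+C\sqrt{V_1}+C\sqrt{L/n}\sum_s\bar v_s(B_s^*+\epsilon_s),$$
where
$$V_1=\sum_jE_\pi\Big(\sum_s|b_{s,j}|\,(1\wedge|M_{s,j-1}(x)|)\Big)^2 .$$
As $L\le K$, we get $u^2V\le C\ell+Cu^2V_1$ on $\Omega_1$.

For every $p\ge1$, Minkowski's inequality, (11), Cauchy–Schwarz and (10) give
$$\begin{aligned}\|V_1\|_{L^p}&\le Cp\sum_jE_\pi\Big(\sum_s|b_{s,j}|\sqrt{d_s/T_{s,j}}\Big)^2\\&\le Cp\Big(\sum_s\frac{d_s}{n}\Big)\sum_{s,j}\frac{T_{s,n}}{T_{s,j}}E_\pi b_{s,j}^2\le\frac{CpK^2}{n^2}.\end{aligned}$$
Thus $\|u^2V_1\|_{L^p}\le Cp\rho^2$. Expanding the exponential shows that $Ee^{Cu^2V_1}\le2$ for small $\rho$.

Finally, $|2uD_j|\le1$ implies $E\exp(\pm2u\mathcal M-4u^2V)\le1$. By Cauchy–Schwarz,
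$$E[1_{\Omega_1}e^{\pm u\mathcal M}]\le\big(E[1_{\Omega_1}e^{4u^2V}]\big)^{1/2}\le e^{C\ell}.\qquad∎$$

### C.2 Proof of Proposition 3

By Hoeffding's inequality, $\|\hat\mu-E_\pi x\|^2$ has $L^\ell$ norm at most $CL\ell/n\le C\rho^2$. So $\|\hat\mu-E_\pi x\|\le1$, except with probability $e^{-\ell}$. Condition on such a first block.

Whenever $z_s$ has the form (2) in Section 3.3, assumption (3) holds with $o_s=0$, $\epsilon_s=0$, $\beta_s(0)=a_s(\hat\mu)$ and $\beta_s(t)=\theta_{st}$. Moreover $\|\beta_s\|_1\le2\lambda$. Taylor's formula gives
$$\mathcal H(x)-\mathcal H(\hat\mu)=\sum_sa_s(\hat\mu)(x_s-\hat\mu_s)+\sum_{s<t}\theta_{st}(x_s-\hat\mu_s)(x_t-\hat\mu_t).\tag{15}$$

We shall show that, outside an event of probability $3e^{-\ell}$ for the second block, $\hat{\mathcal H}-\mathcal H$ equals a constant plus
$$\Delta(x)=\sum_s\langle v_s(x),\hat\beta_s-\beta_s\rangle+\Delta_0(x),\qquad |\Delta_0(x)|\le C\rho.\tag{16}$$
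Here $\|v_s(x)\|\le\bar v_s$, the $\bar v_s$ satisfy (14), and both are determined by the first two blocks.

**Case 1.** Let $e_s$ be one plus the number of neighbors $t>s$. By (7) and (15), we can take $\Delta_0=0$ and $\bar v_s=4\sqrt{e_s}$. Since $\sum_se_s=K$ and $\sum_sd_s\le2K$, the first two conditions in (14) hold.

The ordering by degree, familiar from subgraph counting (Chiba and Nishizeki, 1985), gives $e_sd_s\le\sum_td_t\le2K$. Hence
$$\sum_s\bar v_s\omega_s\le4\sqrt{2K}\,(\ell/n)^{3/2}\sum_sd_s\le C\rho^3 .$$
This case also covers $m\ge L$ unknown cliques, because then $L+m^2\Lambda\ge L+L^2\log2\ge L+\binom L2$.

**Case 2.** Apply Proposition 2 to the second block, and write $\tilde\beta_s(t)-\theta_{st}=M_{st}+B_{st}$ for $s<t$. We have $n\tau^2\ge A_3^2\ell\Lambda$ and $\Lambda\ge\log2$. For small $\rho$ we also have $\tau\sqrt L\le1$. For $A_3$ large, (5) therefore gives
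$$P(|M_{st}|>\tau)\le e^{-\ell-3\Lambda}\le e^{-\ell}(m/L)^6 .$$
Let $\mathcal C_*$ be the true set of cliques. By this bound, (11), (6) and Markov's inequality, each of the following fails with probability at most $e^{-\ell}$:
$$\#\{s<t:|M_{st}|>\tau\}\le m^6/L^4,\qquad \sum_{\mathcal C_*}|M_{st}|\le Cm\sqrt{\ell/n}\le C\rho,$$
$$\sum_{s<t}B_{st}^2\le CL(\ell L/n)^3\le C\tau^2(L/m)^4\le Cm\tau^2 .$$
We used $\ell/n\le2\rho^2/m^2$ and $m\ge L^{5/6}$.

A selected pair outside $\mathcal C_*$ has $|M_{st}|>\tau$ or $|B_{st}|>\tau$. Since $m^6/L^4\ge L>m$, it follows that $L+|\hat{\mathcal C}|\le Cm^6/L^4$. The omitted cliques satisfy
$$\sum_{\mathcal C_*\setminus\hat{\mathcal C}}|\theta_{st}|\le2m\tau+\sum_{\mathcal C_*}(|M_{st}|+|B_{st}|)\le C\rho,$$
and their contribution to (15) defines $-\Delta_0$.

Define $\bar v_s$ as in Case 1, using $\hat{\mathcal C}$. Now $d_s=L$ and $m^2\le2K$, so
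$$\sum_s\bar v_s^2\le\frac{Cm^6}{L^4}\le CK,\qquad L^2\sum_s\bar v_s^2\le Cm^4\le CK^2,$$
$$\sum_s\bar v_s\omega_s\le C\sqrt L\,\frac{m^3}{L^2}\Big(\frac{\ell L}n\Big)^{3/2}\le C\rho^3 .$$
Thus (14) holds.

**Case 3.** We use the standard Lasso argument (Bickel, Ritov and Tsybakov, 2009). Let $\hat\Sigma_s$ be the empirical mean of $z_sz_s^\top$ on the second block. The gradient of the unpenalized loss at $\beta_s$ is the empirical mean of $-\xi_sz_s$, which is centered and has bounded coordinates.

By Hoeffding's inequality, all entries of these gradients and of the matrices $\hat\Sigma_s-E_\pi z_sz_s^\top$ are at most $\tau$ in absolute value, except with probability $4L^3e^{-cn\tau^2}$. Since $\Lambda\ge\max(\log2,\frac13\log L)$, this probability is at most $e^{-\ell}$ for $A_3$ large.

Let $m_s\le m$ be the true degree of $s$. Let $J$ consist of $0$ and the true neighbors of $s$, and put $\delta=\tilde\beta_s-\beta_s$. On the constraint set, the Hessian of the loss dominates $e^{-4\lambda}\hat\Sigma_s$. Optimality gives
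$$c\,\delta^\top\hat\Sigma_s\delta\le3\tau\|\delta_J\|_1-\tau\|\delta_{J^c}\|_1 .$$
Thus $\|\delta\|_1\le4\sqrt{m_s+1}\,\|\delta\|$. As $m\tau=A_3\rho$ is small,
$$\delta^\top\hat\Sigma_s\delta\ge\big(c_0-16(m_s+1)\tau\big)\|\delta\|^2\ge c_0\|\delta\|^2/2 .$$
Together these inequalities give $\|\delta\|_1\le A_4(m_s+1)\tau$, which fixes $A_4$.

If $m_s=0$, the procedure therefore sets every $\tilde\theta_{st}$ to zero. Otherwise its thresholding adds at most $A_4\tau$ to the error. In both situations,
$$\sum_{t\ne s}|\tilde\theta_{st}-\theta_{st}|\le\epsilon_s:=3A_4m_s\tau,\qquad \sum_s\epsilon_s\le C\rho .$$
For the third block, (3) holds with these $\epsilon_s$, with $d_s=1$ and with $\beta_s=\theta_s$. We obtain (16) with $v_s(x)=x_s$ and $\bar v_s=1$. Conditions (14) follow from $L\le K$.

**Normalization.** Apply the Lemma conditionally on the first two blocks. We obtain an event $\Omega_2$ of probability at least $1-5e^{-\ell}$ such that $E[1_{\Omega_2}e^{u|\Delta(x)|}]\le e^{C\ell}$ for every $x$.

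Integrate this bound against $\pi$ and use Markov's inequality. After increasing $C$, we have $E_\pi e^{u|\Delta|}\le e^{C\ell}$ on an event $\Omega\subset\Omega_2$ of probability at least $1-6e^{-\ell}$. Since $u\ge1$, Jensen's inequality gives on $\Omega$
$$|\log E_\pi e^\Delta|\le\log E_\pi e^{|\Delta|}\le C\ell/u .$$
The identity $\log(\hat\pi(x)/\pi(x))=\Delta(x)-\log E_\pi e^\Delta$ completes the proof. ∎

## D. Error of the Estimated Separator

**Proof of Proposition 4.** In both parts, the assumption on $N$ makes $\rho$ small enough for Proposition 3, and gives $u\ge2$. Let $\Xi=|\hat f-f|$. Consider the deterministic probability distribution $\nu=\min(\pi^+,\pi^-)/R^*$.

Apply Proposition 3 to the two independent samples, integrate against $\nu$, and use Markov's inequality. With probability at least $1-13e^{-\ell}$,
$$E_\nu e^{u\Xi}\le e^{C_1\ell},\tag{17}$$
where $C_1$ depends only on $\lambda$. We work on this event. Note that $\max(\pi^+,\pi^-)=R^*\nu e^{|f|}$ everywhere, and that $|f|\le\Xi$ on $\mathcal D(\hat f)$.

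By (1), Jensen's inequality and (17),
$$R(\hat f)\le R^*+R^*E_\nu(e^\Xi-1)\le R^*e^{C_1\rho}.$$
Under the assumption of (a), $C_1\rho\le\gamma/2$. This proves (a).

For (b), the first inequality follows from the definition of $\mathcal D(\hat f)$. For the second,
$$\pi^\pm\big(\mathcal D(\hat f)\cap\{|f|\ge q\}\big)\le R^*E_\nu\big[e^\Xi1_{\{\Xi\ge q\}}\big]\le R^*e^{C_1\ell-uq/2}.$$
Under the assumption of (b), $\rho\le q/(2C_1+2)$. The last expression is then at most $R^*e^{-\ell}\le\gamma R^*$. ∎

## E. Lower Bounds

**Proof of Proposition 5.** Let $L'=2\lfloor L/2\rfloor$, $h=\lambda/2$ and $\mu=\tanh h$. Put
$$\pi_0^\pm(x)\propto\exp\Big(\pm h\sum_{s\le L'}x_s\Big),\qquad \mathcal T=\Big\{x:\sum_{s\le L'}x_s=0\Big\}.$$
The function $\sqrt{\pi_0^+\pi_0^-}$ is a constant $p_0$, and both distributions equal $p_0$ on $\mathcal T$. Let $P_0=p_0|\mathcal T|$. The central binomial coefficient is the largest one, and it is at least $c2^{L'}/\sqrt L$. Hence
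$$\sum_x\min(\pi_0^+,\pi_0^-)\le P_0\sum_{i\in\mathbb Z}e^{-2h|i|}\le CP_0,\qquad P_0\le2^Lp_0=(\cosh h)^{-L'}\le C\sqrt L\,P_0 .$$

We keep $\pi^-=\pi_0^-$ and perturb $\pi_0^+$, so the second sample carries no information. Whenever $\pi^+\le e^4\pi_0^+$, we have
$$R^*\le CP_0\le Ce^{-cL}.\tag{18}$$
By (1), each wrongly labeled point of $\mathcal T$ at which $|f|\ge y$ adds at least $p_0(1-e^{-y})$ to the error.

**Part (a).** If $L$ is odd, let the last site have smallest degree. At least a third of the pairs in $\mathcal C$ then lie in $\{1,\dots,L'\}$; call this set of pairs $\mathcal C'$. Consider the two functions
$$\sum_{s\le L'}(\mu-x_s)\qquad\text{and}\qquad\sum_{\{s,t\}\in\mathcal C'}(x_s-\mu)(x_t-\mu).$$
If $L'-1<2/\mu^2$, let $Q$ be the first. Otherwise let $Q$ be one with the larger number of terms. In either case, $Q$ has $k\ge cK$ terms.

Under $\pi_0^+$, $Q$ has mean zero and variance at most $k$. Also $|Q|\le4k$. The average of $x_sx_t$ on $\mathcal T$ is $-1/(L'-1)$, so the average of $Q$ there is at least $k\mu^2/2$. Consequently $\mathcal T_1=\{x\in\mathcal T:Q\ge k\mu^2/4\}$ has at least $\mu^2|\mathcal T|/16$ elements.

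For $\sigma=\pm1$ and $0<\delta\le\min(\mu^2/8,\lambda/4)$, let $\pi_\sigma^+\propto\pi_0^+e^{\sigma\delta Q/k}$. Its width is at most $h+2\delta\le\lambda$. The logarithm of its normalizing constant lies in $[0,\delta^2/k]$. Thus (18) holds, and $\sigma f\ge\delta\mu^2/8$ on $\mathcal T_1$. Along the exponential family joining the two alternatives, the variance of $Q/k$ is at most $e^{1/2}/k$. Hence $\mathrm{KL}(\pi_1^+,\pi_{-1}^+)\le4\delta^2/k$.

Estimate $\sigma$ by the majority label of $\hat g$ on $\mathcal T_1$. If this estimate is wrong, then $R(\hat g)-R^*\ge c\delta P_0$. Take $\delta=A\gamma$, where $A=A(\lambda)$ is large enough that this exceeds $\gamma R^*$ by (18). This choice is admissible when $\gamma\le c$.

An accurate procedure thus yields a test with both error probabilities at most $\kappa$. Therefore $2\kappa\ge\frac12e^{-4N\delta^2/k}$, which proves (a).

**Hidden cliques.** Let $L$ be large and $L^{1/3}\le m\le L'/4$. For a set $F$ of $m$ disjoint pairs in $\{1,\dots,L'\}$, define
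$$\pi_{F,\sigma}^+(x)=\pi_0^+(x)\prod_{\{s,t\}\in F}\big(1+\sigma\epsilon(x_s-\mu)(x_t-\mu)\big).$$
For $0<\epsilon\le c$, this is an autologistic probability distribution with $m$ cliques and width at most $h+C\epsilon\le\lambda$. Choose $F$ uniformly at random, and suppose that
$$N\epsilon^2\le\Lambda/100,\qquad m\Lambda\epsilon^2\le1.\tag{19}$$

The union of two such sets $F,F'$ splits into common pairs, paths and even cycles. Expand the product of the two densities relative to $\pi_0^+$. A term has mean zero if some site occurs in it exactly once. Thus a path contributes a factor $1$, a common pair at most $1+\epsilon^2$, and a cycle at most $1+\epsilon^4$. The mean of the product is at most $\exp(\epsilon^2|F\cap F'|+m\epsilon^4)$.

Any $j$ given disjoint pairs belong to $F'$ with probability
$$\prod_{i=0}^{j-1}\frac{m-i}{\binom{L'-2i}2}\le\Big(\frac{18m}{L^2}\Big)^j .$$
Hence $E(1+y)^{|F\cap F'|}\le\exp(18m^2y/L^2)$ for $y\ge0$. For either $\sigma$, the divergence of the mixture of $N$-samples from $(\pi_0^+)^{\otimes N}$ therefore satisfies
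$$1+\chi^2\le\exp\Big(Nm\epsilon^4+\frac{18m^2}{L^2}\big(e^{N\epsilon^2}-1\big)\Big)\le e^{0.19}<\frac54 .$$
We used (19) and $e^{\Lambda/100}-1\le L^2/(100m^2)$.

The two mixtures are thus at total variation distance less than $1/2$. So, for some $(F,\sigma)$, the majority label of $\hat g$ on $\mathcal T$ differs from $\sigma$ with probability greater than $1/4$.

Under the uniform distribution on $\mathcal T$, a product of four distinct coordinates among the first $L'$ has mean $3/((L'-1)(L'-3))$. Together with the mean of $x_sx_t$ given above, this shows that
$$\sum_F(x_s-\mu)(x_t-\mu)-m\mu^2=\sum_Fx_sx_t-\mu\sum_F(x_s+x_t)$$
has second moment at most $Cm$. On $\mathcal T$ we have $\sigma f=\epsilon\sum_F(x_s-\mu)(x_t-\mu)+O(m\epsilon^2)$.

Put $\delta=m\mu^2\epsilon$. For $L$ large and $\epsilon$ small, Chebyshev's inequality gives $\sigma f\ge3\delta/4$ on at least three quarters of $\mathcal T$. Under (19), we conclude that for some $(F,\sigma)$, with probability greater than $1/4$,
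$$\hat g\text{ gives the label }-\sigma\text{ to at least }|\mathcal T|/4\text{ points of }\mathcal T\text{ at which }\sigma f\ge3\delta/4.\tag{20}$$

**Part (b).** If $L\le C$ or $m<L^{1/3}$, then $K\le CL$, and part (a) with $\mathcal C$ empty suffices. Replacing $m$ by $\min(m,\lfloor L'/4\rfloor)$ changes $K$ by at most a constant factor. We may therefore use the preceding construction.

Take $\epsilon=A\gamma/m$, with $A\gamma\le1$. Then (18) and the second condition in (19) hold. On the event (20),
$$R(\hat g)-R^*\ge cA\gamma P_0>\gamma R^*$$
for $A=A(\lambda)$ large. For an accurate procedure, the first condition in (19) must therefore fail. This gives $N\ge cm^2\Lambda/\gamma^2$. Part (a) also gives $N\ge cL/\gamma^2$, and (b) follows.

**Part (c).** Take $m=\lfloor L'/4\rfloor$ and $\epsilon=\sqrt{\Lambda/(100N)}$. For $N\ge L\ge C$, we have $1\le\Lambda\le4$, conditions (19) hold, and $\delta\ge cL/\sqrt N$.

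Under the uniform distribution on $\mathcal B$, the factors defining $\pi_{F,\sigma}^+$ are independent, with mean $1+\sigma\epsilon\mu^2$. Jensen's inequality gives
$$R^*\le\sum_x\sqrt{\pi_{F,\sigma}^+(x)\pi_0^-(x)}\le2^Lp_0(1+\sigma\epsilon\mu^2)^{m/2}\le C\sqrt L\,P_0\,e^{\sigma\delta/2}.$$
On the event (20), $R(\hat g)\ge P_0e^{3\delta/4}/4$ if $\sigma=1$, and $R(\hat g)\ge P_0/4$ if $\sigma=-1$. In both cases $R(\hat g)/R^*\ge cL^{-1/2}e^{\delta/4}$, which proves (c). ∎
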